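\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\DeclareMathOperator{\med}{med}
\newcommand{\DO}{\mathrm{DO}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\by}{\boldsymbol y}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Optimal Bias Curves of Directional Scales\\
with an Application to Outlyingness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skewed data are often described by two scales, one on each side of the
median. For the scales in their directional outlyingness, Rousseeuw,
Raymaekers and Hubert found the explosion and implosion bias at symmetric
unimodal distributions, and a breakdown value of 25\%. We obtain these curves
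at every distribution, and find that the explosion bias grows without bound
with the skewness. We then estimate the scale of the upper half of a
distribution whose lower half is arbitrary. When the upper half has a given
log-concave shape, we determine exactly which pairs of bias curves can be
achieved by any estimator. This yields the exact minimax bias and the optimal
uniform breakdown value, which is $1/3$. It also yields a single Fisher
consistent estimator whose two curves are strictly better, at every
contamination level below $1/3$ and for every lower half, than the curves
previously obtained under symmetry. A simpler estimator reaches the breakdown
value $1/3$ in $\mathcal{O}(n)$ time with no loss of gaussian efficiency.
\end{abstract}

\section{Introduction}

To detect outliers in skewed data it is natural to measure deviations above
and below the center in different units. This is done in the asymmetric
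projection depth of \citet{Dy04}, the adjusted outlyingness of \citet{BHR05},
and the directional outlyingness (DO) of \citet{RRH}, henceforth RRH. The DO
uses one-step M-scales $s_a$ and $s_b$ of the upper and lower half of the
data. The main theoretical result of RRH (their Propositions 1 and 2) gives
the explosion and implosion bias curves of these scales. It has two
limitations. The uncontaminated distribution must be symmetric and unimodal,
although the DO is meant for skewed data. Also, both curves degenerate at
25\% of contamination.

The bias theory of scale estimators goes back to \citet{MZ89,MZ93}, who found
minimax estimators within classes of M-estimators, for positive variables and
for location-scale families. \citet{HS93} gave a lower bound for all
estimators in a parametric family, and showed that minimum variation distance
estimators come within a constant factor of it; see also \citet{DL88}. More
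recently \citet{AR25} studied the bias of depth-based scatter estimators, and
\citet{DHPR26} computed bias curves of circular dispersion measures
numerically. These results do not cover one-sided scales, for which both the
center and the other half of the distribution are unknown. We are not aware
of any improvement on the curves of RRH.

Here we remove both limitations and find the best possible curves. Our main
tool is a one-sided version of the shorth, the length of the shortest half
\citep{Gr88,RL88}. The main result, Proposition~\ref{prop:main}, states that
for log-concave shapes a pair of bias curves can be achieved if and only if it
satisfies one explicit inequality, and that it is then achieved by combining
one-sided shorths.

Section 2 computes the bias of $s_a$ and of the one-sided shorth at arbitrary
distributions. Section 3 characterizes the achievable curves and strictly
improves those of RRH. Section 4 gives a linear-time estimator and applies it
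to the DO, and Section 5 sums up. The proofs are collected in the
supplementary material at the end.

\section{Directional Scales at Skewed Distributions}

\subsection{Univariate Setting}

We only treat upper scales, as lower scales follow by reflection. For a
distribution $G$ put $G^{-1}(u)=\inf\{x:G(x)\ge u\}$ when $0<u<1$, put
$G^{-1}(u)=\infty$ when $u\ge1$, and let $\med(G)=G^{-1}(1/2)$. The point mass
at $x$ is $\Delta(x)$. We always write
\[
 w=1-\eps,\qquad w_i=1-\eps_i .
\]
A scale functional is any map $T$ from distributions to $[0,\infty]$. Its
sample version is its value at the empirical distribution. Let
$\cF_\eps(F)$ be the set of all $wF+\eps H$, with $H$ an arbitrary
distribution. The explosion and implosion bias of $T$ are
\[
 B^+(\eps,T,F)=\sup_{G\in\cF_\eps(F)}T(G),\qquad
 B^-(\eps,T,F)=\inf_{G\in\cF_\eps(F)}T(G).
\]

It helps to express $s_a$ through quantiles. Let $c=2.1$ be the tuning
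constant of RRH, and put $\kappa=c/\Phi^{-1}(3/4)>1$ and
$A=\int_0^\infty\min(x,c)^2d\Phi(x)<1/2$. For a nondecreasing function
$D\ge0$ on $(1/2,1)$ define
\[
 \Psi(D)=\Big\{\frac1A\int_{1/2}^1
 \min\big(D(u),\,\kappa D(3/4)\big)^2\,du\Big\}^{1/2}.
\]
The map $\Psi$ is monotone and positively homogeneous. Substituting
$x=G^{-1}(u)$ in the definition of RRH gives
\[
 s_a(G)=\Psi\big(G^{-1}(\cdot)-\med(G)\big).
\]

To compare estimators we need a model in which the upper scale is a
parameter. Fix a distribution $F_0$ that satisfies the assumptions of RRH: it
is symmetric about $0$, with a continuous density $f_0$ that is strictly
decreasing on $[0,\infty)$. Then $q=F_0^{-1}$ is continuously differentiable
on $(0,1)$ and convex on $[1/2,1)$. For $\sigma>0$ let
\[
 \cM_\sigma=\big\{F:\ F^{-1}(u)=\med(F)+\sigma q(u)
 \ \text{ for all } 1/2\le u<1\big\}.
\]
The location and the lower half of $F$ are thus unrestricted. In particular,
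$\cM_\sigma$ contains the \emph{two-piece} distributions, that is, the laws of
$\mu+\sigma Z_+-\tau Z_-$ with $Z\sim F_0$ and $\tau>0$. The functional
$s_a/s_a(F_0)$ is Fisher consistent, meaning that it equals $\sigma$ on
$\cM_\sigma$, and $s_a(\Phi)=1$. The \emph{uniform} bias curves of $T$ are
\[
 \bar B^+(\eps,T)=\sup_{\sigma>0}\sup_{F\in\cM_\sigma}
   \frac{B^+(\eps,T,F)}{\sigma},\qquad
 \bar B^-(\eps,T)=\inf_{\sigma>0}\inf_{F\in\cM_\sigma}
   \frac{B^-(\eps,T,F)}{\sigma}.
\]
The uniform breakdown value is the infimum of the $\eps$ for which
$\bar B^+=\infty$ or $\bar B^-=0$.

\subsection{Robustness Properties}

Our first result extends Propositions 1 and 2 of RRH to all distributions.

\begin{proposition}\label{prop:sa}
For every distribution $F$ and every $0\le\eps<1/4$,
\[
 B^-(\eps,s_a,F)=\Psi(D_-)\qquad\text{and}\qquad
 B^+(\eps,s_a,F)=\sup_{0\le d\le\eps}\Psi(D_d),
\]
where
\[
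 D_-(u)=\Big(F^{-1}\big(\tfrac{u-\eps}{w}\big)
        -F^{-1}\big(\tfrac1{2w}\big)\Big)_+,\qquad
 D_d(u)=F^{-1}\big(\tfrac{u-d}{w}\big)-F^{-1}\big(\tfrac{1/2-d}{w}\big).
\]
At $F=F_0$ the supremum is attained at $d=0$. At the two-piece gaussian
distribution with upper scale $1$ and lower scale $\tau$,
\begin{equation}\label{eq:blow}
 B^+(\eps,s_a,F)\ \ge\ \sqrt{\pi/2}\;\tau\,\eps .
\end{equation}
\end{proposition}

Here $d$ is the mass of the outliers placed far to the left, the others being
far to the right. RRH use this family in their proof, and their formulas are
$\Psi(D_-)$ and $\Psi(D_0)$. So their implosion formula always holds, whereas
by \eqref{eq:blow} their explosion formula can be too small by an arbitrary
factor when $F$ is skewed. The reason is that outliers on the left pull the
median into the wide lower half. Letting $\tau\to\infty$ we see that for
$F_0=\Phi$ \emph{the uniform breakdown value of $s_a$ is zero}.

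To avoid this effect we do not tie the scale to the median. Call an interval
$[x,y]$ with $x\le y$ \emph{$(p,u)$-admissible} for $G$ if
\[
 G(y)\ge u\qquad\text{and}\qquad G([x,y])\ge u-p .
\]
The \emph{one-sided shorth} $S_{p,u}(G)$ is the infimum of the lengths of these
intervals, with $\inf\emptyset=\infty$. This makes sense for all real $p$ and
$u$. For $0\le p<u<1$ and a sample $y_1\le\dots\le y_n$ it equals
\[
 \min_{j\ge\lceil nu\rceil}\,(y_j-y_{j-k+1}),\qquad k=\lceil n(u-p)\rceil .
\]
That is, we take the window between the ranks $p$ and $u$ and let it slide to
the right.

\begin{lemma}\label{lem:shorth}
(i) For every distribution $F$, all $0\le p<u<1$ and all $0\le\eps<1$,
\[
 B^+(\eps,S_{p,u},F)=S_{p/w,\;u/w}(F),\qquad
 B^-(\eps,S_{p,u},F)=S_{p/w,\;(u-\eps)/w}(F).
\]
(ii) If moreover $F\in\cM_\sigma$, $\eps\le1/3$ and $w/2\le p\le1/2$, then
$B^\pm(\eps,S_{p,u},F)=\sigma\,b^\pm_{p,u}(\eps)$ with
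\[
 b^+_{p,u}(\eps)=q\big(\tfrac uw\big)-q\big(\tfrac pw\big),\qquad
 b^-_{p,u}(\eps)=\Big(q\big(\tfrac{u-\eps}w\big)-q\big(\tfrac pw\big)\Big)_+ .
\]
\end{lemma}

Note that the curves in (ii) do not depend on the lower half of $F$.

\section{Optimal Bias Curves}

\subsection{The Achievable Curves}

For $\eps_1,\eps_2\in[0,1/3]$, not both equal to $1/3$, put
$p_0=\max(w_1,w_2)/2$ and
\begin{equation}\label{eq:R}
 R(\eps_1,\eps_2)=\inf\left\{
 \frac{b^+_{p,u}(\eps_1)}{b^-_{p,u}(\eps_2)}\;:\;
 p_0\le p\le\tfrac12,\quad p+\eps_2<u<w_1\right\}.
\end{equation}
This is finite, because
$p_0+\eps_1+\eps_2=\frac12+\frac12\min(\eps_1,\eps_2)+\max(\eps_1,\eps_2)<1$.
Also put
\[
 L_\eps(G)=\sup\left\{\frac{S_{p,u}(G)}{b^+_{p,u}(\eps)}\;:\;
 \tfrac w2\le p\le\tfrac12,\quad p<u<w\right\}.
\]
By Lemma~\ref{lem:shorth}, $L_\eps(G)$ is a lower bound on $\sigma$ whenever
the contamination in $G$ is at most $\eps$.

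\begin{proposition}\label{prop:main}
Let $E\subset[0,1/3)$ be nonempty and let $\beta^+,\beta^-:E\to(0,\infty)$.
Call this pair achievable if some scale functional $T$ has
$\bar B^+(\eps,T)\le\beta^+(\eps)$ and $\bar B^-(\eps,T)\ge\beta^-(\eps)$ for
all $\eps\in E$.
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{eq:cond}
 \beta^+(\eps_1)\ \ge\ R(\eps_1,\eps_2)\,\beta^-(\eps_2)
 \qquad\text{for all }\eps_1,\eps_2\in E,
\end{equation}
then the pair is achieved by the location invariant and scale equivariant
functional
\begin{equation}\label{eq:T}
 T(G)=\inf_{\eps\in E}\ \beta^+(\eps)\,L_\eps(G).
\end{equation}
\item[(ii)] If $f_0$ is log-concave, every achievable pair satisfies
\eqref{eq:cond}. In that case one may fix $p=p_0$ in \eqref{eq:R}.
\item[(iii)] No scale functional has a uniform breakdown value above $1/3$.
\end{enumerate}
\end{proposition}

Parts (ii) and (iii) assume neither equivariance nor continuity of $T$. They
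rest on the classical device of intersecting two contamination neighborhoods
\citep{Hu64,HS93}, used here with unequal radii. What is new is that the
resulting bounds can be computed despite the unknown location and lower half,
and that shorths meet all of them at once.

Taking $E=\{\eps\}$ gives the minimax bias. We measure it by the ratio of
explosion to implosion, which does not depend on a consistency factor. For
log-concave $f_0$ and $0<\eps<1/3$, part (ii) and Lemma~\ref{lem:shorth} yield
\begin{equation}\label{eq:minimax}
 \min_T\ \frac{\bar B^+(\eps,T)}{\bar B^-(\eps,T)}
 \;=\;R(\eps,\eps)\;=\;
 \min_{1/2<v<1-\eps/w}\ \frac{q(v+\eps/w)}{q(v)},
\end{equation}
where the ratio is read as $\infty$ if $T$ breaks down. The last quotient
tends to infinity at both ends of its range, so it has a minimizer $v^*$. The
single shorth $S_{w/2,\;wv^*+\eps}$ is then exactly minimax.

Table~\ref{tab:bias} evaluates these formulas for $F_0=\Phi$. At 20\% of
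contamination the minimax shorth has a ratio of 3.13 for every lower half,
whereas $s_a$ has 7.39 already at the symmetric gaussian.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
$\eps$ & 0.05 & 0.10 & 0.15 & 0.20 & 0.25 & 0.30\\
\hline
$s_a$, at $\Phi$ only & 1.34 & 1.93 & 3.18 & 7.39 & $\infty$ & $\infty$\\
$s_a$, uniformly & $\infty$ & $\infty$ & $\infty$ & $\infty$ & $\infty$
 & $\infty$\\
minimax shorth, uniformly & 1.24 & 1.60 & 2.15 & 3.13 & 5.38 & 15.0\\
\hline
\end{tabular}
\caption{Ratio of explosion to implosion bias for a gaussian upper half.}
\label{tab:bias}
\end{table}

\subsection{Improving Both Curves at Once}

The minimax shorth is tuned to one value of $\eps$. We now show that a single
estimator, which does not know $\eps$, improves each of the two curves of RRH.
Denote those curves by
\[
 \gamma^\pm(\eps)=B^\pm(\eps,s_a,F_0)/s_a(F_0),
\]
so that $\gamma^+(\eps)=\infty$ and $\gamma^-(\eps)=0$ for $\eps\ge1/4$.

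\begin{proposition}\label{prop:dom}
There are functions $\beta^\pm:[0,1/3)\to(0,\infty)$, with $\beta^+$ bounded,
that are achieved by the functional $T$ in \eqref{eq:T} and have the following
properties.
\begin{enumerate}
\item[(i)] $\beta^+(0)=\beta^-(0)=1$. Hence $T$ is Fisher consistent and has
the optimal uniform breakdown value $1/3$.
\item[(ii)] For all $0<\eps<1/3$ we have $\beta^+(\eps)\le\gamma^+(\eps)$ and
$\beta^-(\eps)\ge\gamma^-(\eps)$. Both inequalities are strict if $f_0$ is
log-concave.
\item[(iii)] Let $F\in\cM_\sigma$ and $G\in\cF_\eps(F)$ with $0\le\eps<1/3$,
and let $G_n$ be the empirical distribution of an i.i.d.\ sample from $G$. Then
almost surely
\[
 \sigma\beta^-(\eps)\le\liminf_n T(G_n)\le\limsup_n T(G_n)
 \le\sigma\beta^+(\eps).
\]
\end{enumerate}
\end{proposition}

The comparison in (ii) is between the worst case of $T$ over all lower halves
and the behavior of $s_a$ at the symmetric $F_0$ alone.

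\section{Application to Directional Outlyingness}

\subsection{A Linear-Time Scale}

An attraction of $s_a$ is that it is both efficient and fast. These properties
can be kept while raising the breakdown value. Let
\[
 t(G)=G^{-1}(2/3),\qquad
 M(G)=\min\big\{r\ge0:\ G([t(G)-r,\,t(G)+r])\ge1/3\big\},
\]
and clip $s_a$ to an interval determined by $M$:
\[
 s_a^*=\min\big\{\max(s_a,\;M/2),\;15M\big\}.
\]
Checking an efficient estimator against a more robust one is a familiar idea,
see e.g.\ \citet{HW96}. Computing $M$ requires two selections, so $s_a^*$ takes
$\mathcal{O}(n)$ time. For $\eps<1/3$ define
\[
 \ell(\eps,F)=S_{1/2,\;1-1/(3w)}(F),\qquad
 h(\eps,F)=F^{-1}\big(\tfrac12+\tfrac1{3w}\big)-\med(F).
\]

\begin{proposition}\label{prop:fast}
(i) For every distribution $F$, every $\eps<1/3$ and every $G\in\cF_\eps(F)$,
\[
 \ell(\eps,F)/4\ \le\ s_a^*(G)\ \le\ 15\,h(\eps,F).
\]
These bounds depend only on the upper half of $F$. The breakdown value of
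$s_a^*$ is at least $1/3$ at every continuous $F$, and its uniform breakdown
value is $1/3$ for every $F_0$.

(ii) Let $F_0=\Phi$ and $F\in\cM_\sigma$. For every $G\in\cF_{1/4}(F)$ the
value $s_a^*(G)$ lies between $\sigma$ and $s_a(G)$. Moreover, $s_a^*$ and
$s_a$ have the same influence function at $F$, and on i.i.d.\ samples from $F$
they almost surely coincide for all large $n$.
\end{proposition}

\subsection{Multivariate Setting}

For a distribution $P$ on $\R^k$ and a unit vector $\bv$, let $P_{\bv}$ be the
distribution of the projection on $\bv$. Because both $\bv$ and $-\bv$ occur,
the DO can be written with upper scales only. The DO and its modification are
\[
 \DO(\by;P)=\sup_{\bv}\frac{(\bv^T\by-\med(P_{\bv}))_+}{s_a(P_{\bv})},\qquad
 \DO^*(\by;P)=\sup_{\bv}\frac{(\bv^T\by-m^*(P_{\bv}))_+}{s_a^*(P_{\bv})},
\]
where $m^*=\max(\med,\;t-2s_a^*)$. The definition of $\Psi$ gives
$s_a^2\ge\frac23(t-\med)^2$, so the two quotients agree in every direction in
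which $s_a$ is not clipped.

\begin{proposition}\label{prop:DO}
Let $\eps<1/3$, and suppose that
$0<h(\eps,P_{\bv})/K\le s_a(P_{\bv})\le K\ell(\eps,P_{\bv})$ for all $\bv$.
Then for all $Q\in\cF_\eps(P)$ and all $\by$,
\[
 \frac{\DO(\by;P)}{15K}-\frac1{15}\ \le\ \DO^*(\by;Q)\ \le\ 4K\,\DO(\by;P)+2 .
\]
Such a $K$ exists whenever $P$ has a positive density. It can be taken to
depend on $\eps$ alone for all two-piece gaussian distributions, and for all
nonsingular gaussian distributions in any dimension.
\end{proposition}

So contamination below $1/3$ can neither mask very remote points nor give
regular points an unbounded outlyingness.

\section{Conclusion}

The bias curves of the DO scales are now known at every distribution, and they
deteriorate with skewness. One-sided shorths avoid this. For log-concave shapes
they generate all achievable bias curves, including the minimax value
\eqref{eq:minimax} and a pair that strictly improves both curves of RRH. The
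highest uniform breakdown value is $1/3$, and it can be reached in linear time.
The necessity of \eqref{eq:cond} was proved only for log-concave $f_0$. We have
no fast algorithm for the estimator of Proposition~\ref{prop:dom}, and the
constants in Section 4 were not optimized.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sa}}]
Let $G=wF+\eps H$, $m=\med(G)$ and $D(u)=G^{-1}(u)-m$. From
$wF\le G\le wF+\eps$ we get
\begin{equation}\label{eq:quant}
 F^{-1}\big(\tfrac{u-\eps}w\big)\le G^{-1}(u)\le F^{-1}\big(\tfrac uw\big)
 \qquad(\eps<u<1).
\end{equation}
Hence $D\ge D_-$. For $H=\Delta(m^+)$ with $m^+=F^{-1}(1/(2w))$ we have
$G^{-1}(u)=\max\{m^+,F^{-1}((u-\eps)/w)\}$ for $u\ge1/2$, so $D=D_-$. Since
$\Psi$ is monotone, this gives the implosion bias.

For the explosion put $d=\eps H(m)$. As $wF(m)+d=G(m)\ge1/2$, we have
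$m\ge F^{-1}((1/2-d)/w)$. For $x\ge m$ we have $G(x)\ge wF(x)+d$, so
$G^{-1}(u)\le\max\{m,F^{-1}((u-d)/w)\}$. Together these give $D\le D_d$, and
hence $s_a(G)\le\Psi(D_d)$.

Conversely, fix $d\in[0,\eps]$ and let
$G_N=wF+d\Delta(-N)+(\eps-d)\Delta(N)$. If $1/2\le u<w+d$, then
$G_N^{-1}(u)=F^{-1}((u-d)/w)$ for large $N$. This range includes $u=3/4$. If
$u>w+d$, then $G_N^{-1}(u)\ge N$. By bounded convergence,
$s_a(G_N)\to\Psi(D_d)$.

Now let $F=F_0$ and $v_d=(1/2-d)/w$. For $u<w$ we have
$D_d(u)=\int_0^{(u-1/2)/w}q'(v_d+s)\,ds$. The function $q'(v)$ increases with
$|v-1/2|$, and $|v_d+s-1/2|\le v_0+s-1/2$. Thus $D_d(u)\le D_0(u)$, which also
holds for $u\ge w$ where $D_0(u)=\infty$.

Finally, let $F$ be the two-piece gaussian and take $d=\eps$. For
$u\ge(1+\eps)/2$, and in particular for $u=3/4$, we have
$D_\eps(u)\ge\tau\Phi^{-1}(1/(2w))\ge\tau\sqrt{2\pi}\,\eps/(2w)$. These $u$
fill an interval of length $w/2$. As $\kappa>1$ and $A<1/2$, it follows that
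$\Psi(D_\eps)^2\ge\pi\tau^2\eps^2/(2w)$, which implies \eqref{eq:blow}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:shorth}(i)}]
Let $G=wF+\eps H$. An interval that is $(p/w,u/w)$-admissible for $F$ is
$(p,u)$-admissible for $G$. An interval that is $(p,u)$-admissible for $G$ is
$(p/w,(u-\eps)/w)$-admissible for $F$. Therefore
\[
 S_{p/w,\,(u-\eps)/w}(F)\le S_{p,u}(G)\le S_{p/w,\,u/w}(F).
\]
The lower bound is sharp, because an interval $[x,y]$ that is
$(p/w,(u-\eps)/w)$-admissible for $F$ is $(p,u)$-admissible for
$wF+\eps\Delta(y)$.

For the upper bound let $0<\lambda<S_{p/w,u/w}(F)$ and take $H$ uniform on
$[N,2N]$. Consider an interval $[x,y]$ of length at most $\lambda$. If $y<N$ it
is not $(p,u)$-admissible for $G$, as it would then be $(p/w,u/w)$-admissible
for $F$. If $y\ge N$ its $G$-mass is at most $F([N-\lambda,\infty))+\lambda/N$,
which is below $u-p$ for large $N$. So $S_{p,u}(G)\ge\lambda$ for large $N$.
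\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:shorth}(ii)}]
We may take $\med(F)=0$ and $\sigma=1$, so $F(x)=F_0(x)$ for $x\ge0$. By (i)
it suffices to show that
\begin{equation}\label{eq:clean}
 S_{p,u}(F)=(q(u)-q(p))_+\qquad\text{for }1/2\le p<1\text{ and }u>0 .
\end{equation}
If $u\le p$, a single point far to the right is admissible. If $u\ge1$, no
interval is. Let $p<u<1$. Then $[q(p),q(u)]$ is admissible. Any admissible
$[x,y]$ has $y=q(v)$ for some $v\ge u$, and its mass condition forces
$x\le q(v-u+p)$. By convexity of $q$ we get
$y-x\ge q(v)-q(v-u+p)\ge q(u)-q(p)$.
\end{proof}

The next two proofs use two properties of $R$. First, $R\ge1$, because
Lemma~\ref{lem:shorth} gives
$b^+_{p,u}(\eps_1)\ge S_{p,u}(F_0)\ge b^-_{p,u}(\eps_2)$; also $R(0,0)=1$.
Second, $R$ is upper semicontinuous, and hence bounded on compact subsets of
its domain. Indeed, if $(p,u)$ is allowed in \eqref{eq:R} at
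$(\eps_1,\eps_2)$, then $(\max(p,p_0'),u)$ is allowed at all nearby
$(\eps_1',\eps_2')$, where $p_0'$ is the corresponding value of $p_0$, and the
quotient varies continuously.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}(i)}]
The invariance and equivariance of $T$ are inherited from $S_{p,u}$. Let
$\eps_2\in E$, $F\in\cM_\sigma$ and $G\in\cF_{\eps_2}(F)$.
Lemma~\ref{lem:shorth} gives $L_{\eps_2}(G)\le\sigma$, so
$T(G)\le\sigma\beta^+(\eps_2)$.

Next take any $\eps_1\in E$. Every pair $(p,u)$ allowed in \eqref{eq:R} occurs
in the supremum defining $L_{\eps_1}$. Since also $p\ge w_2/2$,
Lemma~\ref{lem:shorth} gives $S_{p,u}(G)\ge\sigma b^-_{p,u}(\eps_2)$. Hence
$L_{\eps_1}(G)\ge\sigma/R(\eps_1,\eps_2)$, and \eqref{eq:cond} yields
$\beta^+(\eps_1)L_{\eps_1}(G)\ge\sigma\beta^-(\eps_2)$. Taking the infimum over
$\eps_1$ gives $T(G)\ge\sigma\beta^-(\eps_2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}(ii)}]
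Fix $\eps_1,\eps_2\in[0,1/3)$ and put $\delta_i=q(p_0/w_i)\ge0$. At least one
$\delta_i$ is zero. Restricting \eqref{eq:R} to $p=p_0$ gives the finite number
\begin{equation}\label{eq:r}
 r=\inf_{p_0+\eps_2<u<w_1}
 \frac{q(u/w_1)-\delta_1}{q((u-\eps_2)/w_2)-\delta_2}
 \ \ge\ R(\eps_1,\eps_2)\ \ge\ 1 .
\end{equation}
We will construct $F_1\in\cM_1$, $F_2\in\cM_r$ and
$G\in\cF_{\eps_1}(F_1)\cap\cF_{\eps_2}(F_2)$. Every functional $T$ then
satisfies
\[
 r\,\bar B^-(\eps_2,T)\le T(G)\le\bar B^+(\eps_1,T),
\]
which proves \eqref{eq:cond}. Applying this to the shorths $T=S_{p,u}$ allowed
in \eqref{eq:R} shows that $R(\eps_1,\eps_2)\ge r$, so $R(\eps_1,\eps_2)=r$.

\emph{The two distributions.} Start from the measures $\nu_1$ and $\nu_2$ with
distribution functions $w_1F_0(x+\delta_1)$ and $w_2F_0(x/r+\delta_2)$. Both
give mass $p_0$ to $(-\infty,0]$. Choose $j$ with $\delta_j=0$, and on
$(-\infty,0]$ replace $\nu_j$ by the other measure. This changes only the lower
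half of $\nu_j/w_j$, and its median remains $0$. So $F_1=\nu_1/w_1\in\cM_1$ and
$F_2=\nu_2/w_2\in\cM_r$. The measures $\nu_1$ and $\nu_2$ now agree on
$(-\infty,0]$, and on $(0,\infty)$ they have the densities
\[
 g_1(x)=w_1f_0(x+\delta_1),\qquad g_2(x)=\frac{w_2}{r}f_0(x/r+\delta_2).
\]

\emph{The densities cross at most once.} Let $\psi$ be the right derivative of
$-\log f_0$. By log-concavity and strict monotonicity of $f_0$, it is positive
and nondecreasing on $(0,\infty)$. Since $r\ge1$, the set
$J=\{x>0:x+\delta_1\ge x/r+\delta_2\}$ is empty or a right half-line. If $x>0$
is not in $J$ then $\delta_2>\delta_1$, so $w_1>w_2$ and $g_1(x)>g_2(x)$. On
$J$ the continuous function $\log(g_1/g_2)$ has right derivative
\[
 -\psi(x+\delta_1)+\psi(x/r+\delta_2)/r\le0 .
\]
Hence there is a $z\in[0,\infty]$ with $g_1\ge g_2$ on $(0,z)$ and
$g_1\le g_2$ on $(z,\infty)$. Let $\nu$ equal $\nu_1$ on $(-\infty,z]$ and
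$\nu_2$ on $(z,\infty)$. Then $\nu\ge\nu_1$ and $\nu\ge\nu_2$ as measures.

\emph{The mass of $\nu$ is at most one.} If $z=\infty$ the mass is $w_1$.
Otherwise put $u=w_1F_0(z+\delta_1)<w_1$. The mass is then
$u+w_2-w_2F_0(z/r+\delta_2)$, so we need
\begin{equation}\label{eq:need}
 w_2F_0(z/r+\delta_2)\ge u-\eps_2 .
\end{equation}
The left side is at least $p_0$, which settles the case $u\le p_0+\eps_2$. In
the other case $u$ is allowed in \eqref{eq:r}, where the numerator equals $z$.
This gives $z/r+\delta_2\ge q((u-\eps_2)/w_2)$, which is \eqref{eq:need}.

The distribution $G=\nu+(1-\nu(\R))\Delta(0)$ satisfies $G\ge w_iF_i$ as
measures. Thus $G\in\cF_{\eps_i}(F_i)$ for $i=1,2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}(iii)}]
Let $U_r$ be the law of $r|Z|$ with $Z\sim F_0$. For $r>0$ we have
$(U_{-1}+U_r)/2\in\cM_r$. The distribution $(U_{-1}+U_1+U_r)/3$ lies in the
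$1/3$-neighborhoods of both $(U_{-1}+U_1)/2$ and $(U_{-1}+U_r)/2$. Hence
$r\bar B^-(1/3,T)\le\bar B^+(1/3,T)$ for all $r>0$, so $\bar B^-(1/3,T)=0$ or
$\bar B^+(1/3,T)=\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:dom}(i) and (ii)}]
For $\eps<1/4$, Proposition~\ref{prop:sa} gives
\[
 \gamma^\pm(\eps)=\Psi\big(u\mapsto b^\pm_{1/2,u}(\eps)\big)\big/s_a(F_0).
\]
These functions are positive and finite, and they are continuous by bounded
convergence. As $\Psi(D)$ lies between two fixed positive multiples of
$D(3/4)$, we have $\gamma^+\to\infty$ and $\gamma^-\to0$ when
$\eps\uparrow1/4$. Define
\[
 \Lambda(\eps_1,\eps_2)=
 \log\frac{\gamma^+(\eps_1)}{R(\eps_1,\eps_2)\,\gamma^-(\eps_2)}
\]
on $[0,1/4)^2$, and $\Lambda=\infty$ on the rest of $[0,1/3]^2$. Then $\Lambda$
is lower semicontinuous.

\emph{The sign of $\Lambda$.} Let $\eps_1,\eps_2<1/4$ and
$R=R(\eps_1,\eps_2)$. For all $u\in(1/2,1)$,
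\begin{equation}\label{eq:ptw}
 b^+_{1/2,u}(\eps_1)\ge R\;b^-_{1/2,u}(\eps_2).
\end{equation}
This follows from \eqref{eq:R} when $1/2+\eps_2<u<w_1$. For other $u$ the right
side is zero or the left side is infinite. Applying $\Psi$ gives
$\Lambda\ge0$.

Suppose that $f_0$ is log-concave and $\Lambda(\eps_1,\eps_2)=0$. For $u$ near
$1/2$ both sides of \eqref{eq:ptw} are continuous and the truncation in $\Psi$
is inactive, so equality must hold there. The left side is positive, which
forces $\eps_2=0$. With $\delta=q(1/(2w_1))$ and $x=Rq(u)$, the equality reads
$w_1F_0(x+\delta)=F_0(x/R)$ for small $x>0$. Differentiating gives
\[
 w_1f_0(x+\delta)=f_0(x/R)/R .
\]
If $\eps_1>0$, letting $x\downarrow0$ shows that $R>1$. Taking logarithmic
right derivatives gives $\psi(x+\delta)=\psi(x/R)/R$, which is impossible as
$\psi$ is positive and nondecreasing. So for log-concave $f_0$ we have
$\Lambda>0$ except at $(0,0)$.

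\emph{The new curves.} For $s,\eps\in[0,1/3]$ put
\[
 \eta_0(s)=\min\Big\{1,\inf_{\max(\eps_1,\eps_2)\ge s}
 \Lambda(\eps_1,\eps_2)\Big\},\qquad
 \eta(\eps)=\int_0^\eps\eta_0(s)\,ds .
\]
Since $\eta_0$ is nondecreasing we have $0\le\eta\le\eta_0/3$, and so
$\eta(\eps_1)+\eta(\eps_2)\le\Lambda(\eps_1,\eps_2)$. For log-concave $f_0$,
lower semicontinuity and compactness give $\eta(\eps)>0$ for all $\eps>0$. Let
$C\ge1$ be the maximum of $R$ on $[0,1/3]\times[0,1/4]$, and define
\[
 \beta^+(\eps)=\min\big\{\gamma^+(\eps)e^{-\eta(\eps)},\,C\big\},\qquad
 \beta^-(\eps)=\inf_{0\le\eps_1\le1/3}\frac{\beta^+(\eps_1)}{R(\eps_1,\eps)} .
\]
The function $\beta^+$ is positive and continuous on $[0,1/3]$, with
$\beta^+(0)=1$, and it satisfies its inequality in (ii). For $\eps<1/3$ the
function $R(\cdot,\eps)$ is bounded, so $\beta^-(\eps)>0$. Condition
\eqref{eq:cond} holds by construction, so $T$ achieves the pair.

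For $\eps<1/4$ and every $\eps_1\in[0,1/3]$ we have
\[
 \gamma^+(\eps_1)e^{-\eta(\eps_1)}/R(\eps_1,\eps)\ \ge\
 \gamma^-(\eps)e^{\eta(\eps)} .
\]
The choice $\eps_1=0$ shows that the right side is at most $1$, and hence at
most $C/R(\eps_1,\eps)$ for every $\eps_1$. Therefore
$\beta^-(\eps)\ge\gamma^-(\eps)e^{\eta(\eps)}$. For $\eps\ge1/4$ we have
$\beta^-(\eps)>0=\gamma^-(\eps)$, which completes (ii). Finally
$1\le\beta^-(0)\le\beta^+(0)/R(0,0)=1$, which together with
Proposition~\ref{prop:main}(iii) gives (i).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:dom}(iii)}]
Take $\sigma=1$. We only use that $G_n\to G$ uniformly. If
$(p_n,u_n)\to(p,u)$ and $u'<u<u''$, the definition of admissibility gives
\begin{equation}\label{eq:stab}
 S_{p,u'}(G)\le S_{p_n,u_n}(G_n)\le S_{p,u''}(G)\qquad\text{for large }n .
\end{equation}
When $w/2\le p\le1/2$ and $p<u<1$, Lemma~\ref{lem:shorth} then implies
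\begin{equation}\label{eq:lim}
 b^-_{p,u}(\eps)\le\liminf_n S_{p_n,u_n}(G_n)
 \le\limsup_n S_{p_n,u_n}(G_n)\le b^+_{p,u}(\eps).
\end{equation}
It suffices to prove each bound along some subsequence of any given
subsequence.

\emph{Lower bound.} Choose $e_n$ with
$\beta^+(e_n)L_{e_n}(G_n)\le T(G_n)+1/n$. We may assume that
$e_n\to\eps_1\in[0,1/3]$. Let $(p,u)$ be allowed in the definition of
$R(\eps_1,\eps)$, and put $p_n=\max\{p,(1-e_n)/2\}$, so $p_n\to p$. For large
$n$ the pair $(p_n,u)$ occurs in $L_{e_n}$. By \eqref{eq:lim},
$\liminf T(G_n)\ge\beta^+(\eps_1)\,b^-_{p,u}(\eps)/b^+_{p,u}(\eps_1)$. Taking
the supremum over $(p,u)$ gives
$\liminf T(G_n)\ge\beta^+(\eps_1)/R(\eps_1,\eps)\ge\beta^-(\eps)$.

\emph{Upper bound.} As $\beta^+$ is continuous and the neighborhoods grow with
$\eps$, we may assume that $\eps>0$. It is enough to show that
$\limsup L_\eps(G_n)\le1$. So let $(p_n,u_n)\to(p,u)$ be pairs occurring in
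$L_\eps$. We must show that
\[
 \limsup_n\ S_{p_n,u_n}(G_n)/b^+_{p_n,u_n}(\eps)\le1 .
\]
If $p<u<w$ this follows from \eqref{eq:lim}. If $u=w<1$, the numerator is
bounded by \eqref{eq:stab} and the denominator tends to infinity.

For the case $u=p$ we use that, for any distribution $H$, any $m>0$ and any
integer $k\ge1$,
\begin{equation}\label{eq:sub}
 S_{p,\,p+m}(H)\le S_{p,\,p+km}(H)/k .
\end{equation}
Indeed, if $[x,y]$ is $(p,p+km)$-admissible, the points $H^{-1}(H(y)-jm)$ with
$0<j<k$ cut it into $k$ closed intervals that are all $(p,p+m)$-admissible. Now
put $m_n=u_n-p_n\to0$, fix a small $\xi>0$ and let $k_n=\lfloor\xi/m_n\rfloor$.
By \eqref{eq:sub} and \eqref{eq:lim},
\[
 \limsup_n\ S_{p_n,u_n}(G_n)/m_n\le b^+_{p,\,p+\xi}(\eps)/\xi .
\]
As $\xi\downarrow0$ the right side tends to $q'(p/w)/w>0$. This is also the
limit of $b^+_{p_n,u_n}(\eps)/m_n$, which ends the proof.
\end{proof}

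\begin{proof}[\textbf{Proof of Proposition \ref{prop:fast}}]
(i) Write $\mu=\med(F)$, $\ell=\ell(\eps,F)$, $h=h(\eps,F)$, $t=t(G)$ and
$M=M(G)$. Since $1/(3w)<1/2$, we have
\[
 \frac{2/3-\eps}{w}=1-\frac1{3w}>\frac12\qquad\text{and}\qquad
 \frac2{3w}<\frac12+\frac1{3w}<1 .
\]
So $h$ is finite, and \eqref{eq:quant} gives
\begin{equation}\label{eq:t}
 \mu\le t\le\mu+h .
\end{equation}
The interval $[\mu,\mu+h]$ has $F$-mass at least $1/(3w)$, and hence $G$-mass
at least $1/3$. It lies inside $[t-h,t+h]$, so $M\le h$. On the other hand
$[t-M,t+M]$ is $(1/3,2/3)$-admissible for $G$. By Lemma~\ref{lem:shorth}(i),
$2M\ge S_{1/(3w),\,1-1/(3w)}(F)\ge\ell$. Thus
\begin{equation}\label{eq:M}
 \ell/2\le M\le h ,
\end{equation}
and the bounds follow from $M/2\le s_a^*\le15M$.

For $u>1/2$, any $y$ with $F(y)\ge u$ satisfies $y\ge\mu$ and
$F([\mu,y])\ge u-1/2$. So $\ell$, like $h$, is determined by the values $F(x)$
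for $x\ge\mu$. If $F$ is continuous, it is uniformly continuous and so
$\ell>0$. On $\cM_\sigma$ we have $h=\sigma q(1/2+1/(3w))$ and, by
\eqref{eq:clean}, $\ell=\sigma q(1-1/(3w))>0$. With
Proposition~\ref{prop:main}(iii) this proves the breakdown statements.

(ii) Take $\mu=0$ and $\sigma=1$. At $\eps=1/4$ we have
$h=\Phi^{-1}(17/18)<1.6$ and $\ell=\Phi^{-1}(5/9)\ge\sqrt{2\pi}/18>0.139$. By
\eqref{eq:M}, the interval $[M/2,15M]$ contains $[0.8,1.04]$ for all
$G\in\cF_{1/4}(F)$. Clipping can therefore only move $s_a(G)$ toward $1$,
without passing it.

Since $F^{-1}$ is continuous at every point of $[1/2,1)$,
Proposition~\ref{prop:sa} gives $B^\pm(\eps,s_a,F)\to1$ as $\eps\to0$. Hence
$s_a^*=s_a$ on $\cF_\eps(F)$ for small $\eps$, so the influence functions
agree.

For the empirical distributions $F_n$ we have almost surely $s_a(F_n)\to1$ and
$t(F_n)\to t_0=\Phi^{-1}(2/3)$. Moreover
$F([t_0-0.1,t_0+0.1])<1/3<F([0,t_0+1])$. By the Glivenko--Cantelli theorem
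$0.09\le M(F_n)\le1.1$ for large $n$, so eventually no clipping occurs.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:DO}}]
Fix $\bv$ and put $F=P_{\bv}$, $G=Q_{\bv}\in\cF_\eps(F)$ and $y=\bv^T\by$. By
\eqref{eq:t} we have $\mu-2s_a^*(G)\le m^*(G)\le\mu+h$. Together with
Proposition~\ref{prop:fast}(i) this gives
\[
 \frac{(y-\mu)_+}{15h}-\frac1{15}\ \le\ \frac{(y-m^*(G))_+}{s_a^*(G)}
 \ \le\ \frac{4(y-\mu)_+}{\ell}+2 .
\]
Now insert $h\le Ks_a(F)$ and $\ell\ge s_a(F)/K$, and take the supremum over
$\bv$.

If $P$ has a positive density, each $P_{\bv}$ is continuous and strictly
increasing, and $\bv_n\to\bv$ implies $P_{\bv_n}\to P_{\bv}$ uniformly. So
$h(\eps,P_{\bv})$ and $s_a(P_{\bv})$ are positive and continuous in $\bv$. By
\eqref{eq:stab}, $\ell(\eps,P_{\bv})$ is locally bounded away from zero.
Compactness of the unit sphere then yields a finite $K$. In the two gaussian
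cases each $P_{\bv}$ lies in some $\cM_\sigma$ with $F_0=\Phi$, where $h/s_a$
and $\ell/s_a$ depend only on $\eps$.
\end{proof}

\end{document}
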